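\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nnR}{\mathbb{R}_{\geq 0}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\CSFM}{\mathsf{CSFM}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{Submodular Local Optima through a Single Linear Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bruggmann and Zenklusen proved that a local optimum of a monotone submodular function along the edges of any $\{0,1\}$-polytope is a $1/2$-approximation. This result, and its extensions to other neighborhoods and to non-monotone functions, come from one inequality about cones, which they establish through the Lov\'asz extension and a case analysis. We derive the inequality, in the most general form they state, by a four-line calculation without cases. Submodularity enters only once: the marginal values along an ordering of the ground set define a linear lower bound on the function. We choose the ordering so that this bound is exact wherever it needs to be.

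We also shorten the proof of their hardness result for linear optimization oracles, and improve its bound from $O(\frac{1}{\sqrt n}\cdot\frac{\log n}{\log\log n})$ to $O(\frac{1}{\sqrt n}\cdot\sqrt{\log n})$.
\end{abstract}

\section{Introduction}

Let $E$ be a ground set with $n$ elements, let $\cF\subseteq 2^E$ be a non-empty family of feasible sets, and let $f\colon 2^E\to\nnR$ be \emph{submodular}, meaning that $f(X)+f(Y)\geq f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq E$. Constrained submodular function maximization is the problem
\begin{equation*}
\max_{F\in\cF} f(F)\enspace. \tag{$\CSFM$}
\end{equation*}
We write $\OPT$ for an optimal solution, and we speak of the \emph{monotone} case if adding elements to a set never decreases $f$.

A basic method for this problem is local search, which moves between neighboring feasible sets as long as the objective improves. One notion of neighbor is available for every family $\cF$. Writing $\chi^F\in\{0,1\}^E$ for the characteristic vector of $F$, call two feasible sets \emph{polyhedral neighbors} if their characteristic vectors are equal or span an edge of $P_{\cF}\coloneqq\conv\{\chi^F\mid F\in\cF\}$. For a linear objective, local optima in this neighborhood are global optima. The purpose of this paper is to show that the known guarantee for submodular objectives is a direct consequence of the linear case.

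\subsection{Background}

Fisher, Nemhauser, and Wolsey~\cite{FNW} showed that local optima are $1/2$-approximations for monotone $\CSFM$ over a matroid. Local search was later analyzed for intersections of matroids by Lee, Mirrokni, Nagarajan, and Sviridenko~\cite{LMNS} and by Lee, Sviridenko, and Vondr\'ak~\cite{LSV}, and for $k$-exchange systems by Feldman, Naor, Schwartz, and Ward~\cite{FNSW}. The standard analysis splits every swap into an insertion and a deletion. It then bounds the insertions and the deletions by two separate covering inequalities, each of which follows by telescoping marginal values. This scheme continues to be used, for example by Fujii~\cite{Fujii} and by Chekuri, Rohwedder, Singer, Vondr\'ak, and Zenklusen~\cite{CRSVZ}.

Bruggmann and Zenklusen~\cite{BZ} found the geometric statement behind these results and showed that it applies to arbitrary constraints.\footnote{Statement numbers and descriptions of proofs refer to the arXiv version of~\cite{BZ}.} Their proof invokes the theorem that the Lov\'asz extension of a submodular function is its convex closure~\cite{Lovasz}. They scale a conic combination to a convex one and evaluate the extension at the resulting point. As the order of the coordinates of this point depends on the scaling factor, three cases arise, the last of which is split again. We are not aware of a simpler proof in the literature.

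Our tool is the greedy vector of Edmonds~\cite{Edmonds}, i.e., the vector of marginal values along an ordering of $E$. Narasimhan and Bilmes~\cite{NB} and Iyer, Jegelka, and Bilmes~\cite{IJB} use such vectors in algorithms, as lower bounds that are exact at the current solution. Two facts from continuous optimization are also close to our argument. Subgradients of a convex function at a maximizer are normal to the feasible region~\cite[Section~32]{Rockafellar}, and Chekuri, Vondr\'ak, and Zenklusen~\cite{CVZ} analyze fractional local optima through the gradient of the multilinear extension.

\subsection{Main results and techniques}

We give a short and self-contained proof of the main theorem of~\cite{BZ}. Its basic form reads as follows, where $[k]\coloneqq\{1,\ldots,k\}$ and $\cone$ denotes the set of non-negative linear combinations.

\begin{thm}[{\cite[Theorem~1]{BZ}}]\label{thm:basic}
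Let $f\colon 2^E\to\nnR$ be submodular, and let $S,T,A_1,\ldots,A_k\subseteq E$ satisfy $\chi^T\in\chi^S+\cone\{\chi^{A_i}-\chi^S\mid i\in[k]\}$. Then some $\lambda\in\nnR^k$ with at most $|E|$ non-zero entries satisfies
\begin{equation*}
2f(S)+\sum_{i=1}^k\lambda_i\big(f(A_i)-f(S)\big)\geq f(S\cup T)+f(S\cap T)\enspace.
\end{equation*}
\end{thm}

What we add to the work above is the observation that one greedy vector, chosen according to both $S$ and $T$, proves the whole inequality. Order the ground set as
\begin{equation}\label{eq:order}
S\cap T,\qquad S\setminus T,\qquad T\setminus S,\qquad E\setminus(S\cup T)\enspace,
\end{equation}
arbitrarily within each part. The marginal values along this ordering define an affine function $\ell\leq f$ that agrees with $f$ on all prefixes, and thus on $S\cap T$, $S$, and $S\cup T$. Replacing $f$ by $\ell$ therefore changes nothing in the inequality except for the terms $f(A_i)$, which can only decrease. For $\ell$, the inequality holds with equality, by linearity.

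To see the idea at work, let $S$ be a local optimum in the polyhedral neighborhood, and let $T$ be feasible. Every neighbor $A$ of $S$ has $\ell(A)\leq f(A)\leq f(S)=\ell(S)$. So $S$ is a local optimum, and hence a global one, for the linear program of maximizing $\ell$ over $P_{\cF}$. It follows that
\begin{equation*}
f(S\cup T)+f(S\cap T)=\ell(S\cup T)+\ell(S\cap T)=\ell(S)+\ell(T)\leq 2\ell(S)=2f(S)\enspace.
\end{equation*}
Taking $T=\OPT$ gives the following.

\begin{cor}[{\cite[Corollary~2]{BZ}}]\label{cor:half}
If $f$ is monotone and no polyhedral neighbor of $S\in\cF$ has a larger value than $S$, then $f(S)\geq f(\OPT)/2$.
\end{cor}

The same calculation proves the version of Theorem~\ref{thm:basic} with a parameter $\alpha$~\cite[Theorem~4]{BZ}, as well as the two-parameter version that is stated without proof in a footnote there. It does not rely on the Lov\'asz extension in any form. The bound $\ell\leq f$, which is just one step in the usual proof of Lov\'asz's theorem, is verified below by a single telescoping sum.

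The function $\ell$ depends on $T$, so an algorithm cannot simply hand it to a linear optimization oracle. In fact, Bruggmann and Zenklusen~\cite[Theorem~3]{BZ} showed that polynomially many calls to such an oracle give a ratio of only $O(\frac{1}{\sqrt n}\cdot\frac{\log n}{\log\log n})$. We simplify this proof as well, and a different choice of parameters yields a stronger bound.

\begin{thm}\label{thm:hardness}
Every algorithm for monotone $\CSFM$ that accesses $\cF$ only through polynomially many calls to a linear optimization oracle has approximation ratio $O(\frac{1}{\sqrt n}\cdot\sqrt{\log n})$. For randomized algorithms, the same bound applies to the expected ratio.
\end{thm}

\subsection{Organization of the paper}

Section~\ref{sec:prelim} proves the two classical facts that we use. Section~\ref{sec:geometric} contains the proof of the main theorem in its general form. The remaining parts are not needed for that proof: Section~\ref{sec:procedures} shortens two further steps in the analysis of local search, and Section~\ref{sec:hardness} proves Theorem~\ref{thm:hardness}.

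\section{Preliminaries}\label{sec:prelim}

For $w\in\R^E$ and $A\subseteq E$, let $w(A)\coloneqq\sum_{e\in A}w(e)$. The \emph{prefixes} of an ordering $e_1,\ldots,e_n$ of $E$ are the sets $P_j\coloneqq\{e_1,\ldots,e_j\}$ for $0\leq j\leq n$, and its \emph{greedy vector} $w\in\R^E$ is given by $w(e_j)\coloneqq f(P_j)-f(P_{j-1})$. The function $\ell$ of the introduction is $\ell(A)=f(\emptyset)+w(A)$.

\begin{lem}[Edmonds~\cite{Edmonds}]\label{lem:greedy}
Let $f$ be submodular, and let $w$ be the greedy vector of an ordering of $E$. Then $f(A)-f(\emptyset)\geq w(A)$ for all $A\subseteq E$, with equality if $A$ is a prefix.
\end{lem}
\begin{proof}
Adding the elements of $A$ one at a time gives
\begin{equation*}
f(A)-f(\emptyset)=\sum_{j\colon e_j\in A}\big(f(A\cap P_j)-f(A\cap P_{j-1})\big)
\geq\sum_{j\colon e_j\in A}\big(f(P_j)-f(P_{j-1})\big)=w(A)\enspace,
\end{equation*}
where the inequality is submodularity applied to $A\cap P_j$ and $P_{j-1}$. If $A$ is a prefix, the two sums agree term by term.
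\end{proof}

As in~\cite{BZ}, the bound on the number of non-zero coefficients comes from Carath\'eodory's theorem, which plays no other role.

\begin{lem}[Carath\'eodory]\label{lem:cara}
If $v\in\R^E$ is a non-negative combination of $v_1,\ldots,v_k\in\R^E$, then it is a non-negative combination of at most $|E|$ of them.
\end{lem}
\begin{proof}
Write $v=\sum_i\lambda_iv_i$ with $\lambda\geq 0$ of smallest support. If the support has more than $|E|$ elements, then $\sum_i\mu_iv_i=0$ for some $\mu$ that vanishes outside it and has a positive entry. For the largest $t$ with $\lambda-t\mu\geq 0$, the vector $\lambda-t\mu$ represents $v$ with a smaller support, a contradiction.
\end{proof}

\section{Generalized local search}

We first prove the main theorem and then turn to its use in local search.

\subsection{The geometric inequality and conic neighborhoods}\label{sec:geometric}

In the following statement, $\alpha=1$ and $\beta=0$ give Theorem~\ref{thm:basic}, and $\beta=\alpha-1$ gives~\cite[Theorem~4]{BZ}. The full range of parameters is the one in the footnote to that theorem.

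\begin{thm}\label{thm:main}
Let $f\colon 2^E\to\nnR$ be submodular, let $\alpha\geq 1$ and $0\leq\beta\leq\alpha-1$, and let $S,T,A_1,\ldots,A_k\subseteq E$ satisfy
\begin{equation}\label{eq:cone}
\frac{1}{\alpha}\big(\chi^T+\beta\chi^{S\cap T}\big)\in\chi^S+\cone\{\chi^{A_i}-\chi^S\mid i\in[k]\}\enspace.
\end{equation}
Then the equation
\begin{equation}\label{eq:combination}
\chi^T+\beta\chi^{S\cap T}=\alpha\chi^S+\sum_{i=1}^k\lambda_i\big(\chi^{A_i}-\chi^S\big)
\end{equation}
has a solution $\lambda\in\nnR^k$ with at most $|E|$ non-zero entries, and every solution $\lambda\in\nnR^k$ satisfies
\begin{equation}\label{eq:inequality}
(\alpha+1)f(S)+\sum_{i=1}^k\lambda_i\big(f(A_i)-f(S)\big)\geq f(S\cup T)+(\beta+1)f(S\cap T)\enspace.
\end{equation}
\end{thm}
\begin{proof}
The first assertion follows by multiplying~\eqref{eq:cone} by $\alpha$ and applying Lemma~\ref{lem:cara}. For the second, order $E$ as in~\eqref{eq:order}, so that $S\cap T$, $S$, and $S\cup T$ are prefixes, and let $w$ be the greedy vector. Then
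\begin{align*}
\sum_{i=1}^k\lambda_i\big(f(A_i)-f(S)\big)
&\geq\sum_{i=1}^k\lambda_i\big(w(A_i)-w(S)\big)\\
&=w(T)+\beta\, w(S\cap T)-\alpha\, w(S)\\
&=w(S\cup T)+(\beta+1)\,w(S\cap T)-(\alpha+1)\,w(S)\\
&\geq f(S\cup T)+(\beta+1)f(S\cap T)-(\alpha+1)f(S)\enspace.
\end{align*}
The first line is Lemma~\ref{lem:greedy}, with equality at $S$. The second is the inner product of~\eqref{eq:combination} with $w$. The third uses $w(S)+w(T)=w(S\cup T)+w(S\cap T)$. Finally, $w$ equals $f-f(\emptyset)$ on the three prefixes, so the third line exceeds the fourth by $(\alpha-1-\beta)f(\emptyset)\geq 0$.
\end{proof}

Non-negativity of $f$ was used only for $f(\emptyset)$, and it is not needed at all when $\beta=\alpha-1$. This value of $\beta$ is the one that matters for local search.

\begin{defn}[{\cite[Definition~5]{BZ}}]
Let $\alpha\geq 1$, and assign to each $S\in\cF$ a neighborhood $N(S)\subseteq\cF$ that contains $S$. We call $N$ \emph{$\alpha$-conic} if~\eqref{eq:cone} holds for all $S,T\in\cF$, with $\beta=\alpha-1$ and $\{A_1,\ldots,A_k\}=N(S)$.
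\end{defn}

\begin{cor}[{see~\cite[Theorem~6]{BZ}}]\label{cor:conic}
If $N$ is $\alpha$-conic and $S\in\cF$ satisfies $f(A)\leq f(S)$ for all $A\in N(S)$, then
\begin{equation*}
(\alpha+1)f(S)\geq f(S\cup T)+\alpha f(S\cap T)\qquad\forall\,T\in\cF\enspace.
\end{equation*}
In particular, $S$ is a $1/(\alpha+1)$-approximation if $f$ is monotone.
\end{cor}
\begin{proof}
The sum in~\eqref{eq:inequality} is non-positive. In the monotone case, take $T=\OPT$ and use $f(S\cup\OPT)\geq f(\OPT)$ and $f(S\cap\OPT)\geq 0$.
\end{proof}

A polytope lies in the cone spanned at any vertex by the edges at that vertex~\cite[Lemma~3.6]{Ziegler}. Hence, the polyhedral neighborhood is $1$-conic, and Corollary~\ref{cor:half} is a special case of Corollary~\ref{cor:conic}.

\subsection{Consequences for local search procedures}\label{sec:procedures}

The algorithms in~\cite{BZ} rest on two more estimates. The first one, \cite[Theorem~7]{BZ}, says that a set far from the guarantee of Corollary~\ref{cor:conic} has a much better neighbor. It is proved there by combining the sparsity of $\lambda$ with a bound on a single coefficient. Bounding the sum of the coefficients is quicker and gives slightly more.

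\begin{thm}\label{thm:progress}
In the setting of Theorem~\ref{thm:main} with $\beta=\alpha-1$, suppose that the gap $g\coloneqq f(S\cup T)+\alpha f(S\cap T)-(\alpha+1)f(S)$ is positive. Then
\begin{equation*}
\max_{i\in[k]}\big(f(A_i)-f(S)\big)\geq\frac{g}{|T\setminus S|+\alpha|S\setminus T|}\geq\frac{g}{\alpha|E|}\enspace.
\end{equation*}
\end{thm}
\begin{proof}
Take a solution $\lambda\geq 0$ of~\eqref{eq:combination}, with $\lambda_i=0$ whenever $A_i=S$. The equation reads $\sum_i\lambda_i(\chi^{A_i}-\chi^S)=\chi^{T\setminus S}-\alpha\chi^{S\setminus T}$, and its inner product with $\chi^{E\setminus S}-\chi^S$ shows that
\begin{equation*}
\sum_{i=1}^k\lambda_i\leq\sum_{i=1}^k\lambda_i\big(|A_i\setminus S|+|S\setminus A_i|\big)=|T\setminus S|+\alpha|S\setminus T|\enspace.
\end{equation*}
Since $\sum_i\lambda_i(f(A_i)-f(S))\geq g>0$ by~\eqref{eq:inequality}, the claim follows by averaging.
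\end{proof}

The second estimate concerns non-monotone functions, for which local search is run repeatedly on shrinking ground sets, following~\cite{LMNS,Feldman}. The runs are combined by an inequality in the proof of~\cite[Theorem~10]{BZ}, which is the only other place where that paper applies the Lov\'asz extension. The inequality follows from the next lemma with $a=\lfloor\alpha\rfloor$, upon raising each coefficient $a-i$ to $\alpha$.

\begin{lem}
Let $f\colon 2^E\to\nnR$ be submodular, let $Q_0,\ldots,Q_a\subseteq E$ be pairwise disjoint, and let $T\subseteq E$. With $T_i\coloneqq T\setminus\bigcup_{j<i}Q_j$, we have
\begin{equation}\label{eq:runs}
\sum_{i=0}^a\big(f(Q_i\cup T_i)+(a-i)f(Q_i\cap T_i)\big)\geq a\, f(T)\enspace.
\end{equation}
\end{lem}
\begin{proof}
For $Q\coloneqq Q_0\cup\dots\cup Q_a$, it holds that
\begin{equation*}
\sum_{i=0}^a\big(\chi^{Q_i\cup T_i}+(a-i)\chi^{Q_i\cap T_i}\big)=a\chi^T+\chi^{T\cup Q}\enspace.
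\end{equation*}
Indeed, the left-hand side is $(j+1)+(a-j)$ on $T\cap Q_j$, is $a+1$ on $T\setminus Q$, is $1$ on $Q\setminus T$, and vanishes elsewhere. Let $w$ be the greedy vector of an ordering in which $T$ and $T\cup Q$ are prefixes. By Lemma~\ref{lem:greedy} and $f(\emptyset)\geq 0$, the left-hand side of~\eqref{eq:runs} is at least
\begin{equation*}
(a+1)f(\emptyset)+a\,w(T)+w(T\cup Q)=a\,f(T)+f(T\cup Q)\geq a\,f(T)\enspace.\qedhere
\end{equation*}
\end{proof}

\section{Hardness of approximation}\label{sec:hardness}

A linear optimization oracle for $\cF$ takes $c\in\R^E$ and returns a set $F\in\cF$ maximizing $c(F)$. To prove Theorem~\ref{thm:hardness}, fix an algorithm that makes at most $n^d$ calls for some constant $d\geq 1$, and let $n$ be large.

The construction below, and the idea of dividing each weight by the weight of its block, are due to Bruggmann and Zenklusen~\cite{BZ}. We replace their reduction to normalized objectives by a direct estimate. We also use about $\sqrt{n\log n}$ blocks instead of $\sqrt n$. This leads to a gap of order $\sqrt{n/\log n}$, as in the value oracle lower bounds of Svitkina and Fleischer~\cite{SF}.

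\subsection{The instances}

Let
\begin{equation*}
s\coloneqq\big\lceil\sqrt{n/\ln n}\,\big\rceil\enspace,\qquad
m\coloneqq\lfloor n/s\rfloor\enspace,\qquad
b\coloneqq\lceil(d+2)\log_2 n\rceil\enspace.
\end{equation*}
Then $m/s\leq\ln n$ and $m=\Theta(\sqrt{n\log n})$, so $b\leq m$ for large $n$. Partition $E$ into blocks $B_1,\ldots,B_m$ with at least $s$ elements each, and let $f(F)$ be the number of blocks that $F$ intersects. This coverage function is monotone and submodular, and the algorithm may know it explicitly.

Pick $t_i\in B_i$ uniformly and independently for $i\in[m]$, and set
\begin{equation*}
T\coloneqq\{t_1,\ldots,t_m\}\enspace,\qquad
\cS\coloneqq\{F\subseteq E\mid f(F)\leq b\}\enspace,\qquad
\cF_T\coloneqq\cS\cup 2^T\enspace.
\end{equation*}
The family $\cF_T$ is closed under taking subsets, and its optimal value is $f(T)=m$.

For each $c\in\R^E$, fix a set $U_c\in\cS$ of maximum $c$-weight, independently of $T$. We call $c$ \emph{revealing} if $\max_{F\subseteq T}c(F)>\max_{F\in\cS}c(F)$. The oracle returns a heaviest subset of $T$ if $c$ is revealing, and $U_c$ otherwise. In both cases, the answer is optimal over $\cF_T$.

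\subsection{Proof of Theorem~\ref{thm:hardness}}

\begin{lem}\label{lem:revealing}
Every fixed $c\in\R^E$ is revealing with probability at most $n^{-d-1}$.
\end{lem}

We first deduce the theorem and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
Fix the random bits of the algorithm, and run it on the family $\cS$ with the oracle $c\mapsto U_c$. This run does not depend on $T$. It makes at most $n^d$ queries and returns a set $Q\in\cS$. By Lemma~\ref{lem:revealing}, with probability at least $1-1/n$, none of its queries is revealing. In that event, the run on $\cF_T$ receives the same answers, query by query, and also returns $Q$. The expected value of the output on $\cF_T$ is therefore at most $b+m/n\leq b+1$.\footnote{Allowing infeasible outputs, which count as value $0$, only changes this to $b+2$. It suffices to treat $\chi^Q$ as one more query, since $\chi^Q$ is revealing whenever $Q\in\cF_T\setminus\cS$.}

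Averaging over the random bits, we find a fixed $T$ for which the expected approximation ratio is at most $(b+1)/m=O(\frac{1}{\sqrt n}\cdot\sqrt{\log n})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:revealing}]
Both $\cS$ and $2^T$ are closed under taking subsets, so replacing the negative entries of $c$ by $0$ changes neither maximum. We may thus assume $c\geq 0$, in which case $T$ is a heaviest subset of $T$. Let $y_i\coloneqq c(t_i)/c(B_i)\in[0,1]$, with $y_i\coloneqq 0$ if $c(B_i)=0$. If $\sum_iy_i\leq b$, then $c(T)=\sum_iy_i\,c(B_i)$ is at most the weight of the $b$ heaviest blocks, whose union lies in $\cS$. Hence, $c$ can be revealing only if $\sum_iy_i>b$.

The variables $y_i$ are independent and have mean at most $1/s$. Markov's inequality and the bound $2^y\leq 1+y$ for $y\in[0,1]$ now give
\begin{equation*}
\Pr\bigg[\sum_{i=1}^my_i>b\bigg]\leq 2^{-b}\prod_{i=1}^m\E\big[2^{y_i}\big]
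\leq 2^{-b}\Big(1+\frac1s\Big)^m\leq n^{-d-2}\,e^{m/s}\leq n^{-d-1}\enspace.\qedhere
\end{equation*}
\end{proof}

\section{Conclusion}

The geometric inequality of Bruggmann and Zenklusen is obtained by taking the inner product of its hypothesis with one greedy vector. Apart from the neighbors, for which a lower bound on $f$ suffices, the sets in the inequality form a chain, and on a chain a submodular function agrees with one of its affine lower bounds. This makes the analogy with the simplex algorithm a reduction: a local optimum $S$ in the polyhedral neighborhood solves the linear program over $P_{\cF}$ given by the greedy vector of any ordering that begins with $S$. By Theorem~\ref{thm:hardness}, the ability to solve such linear programs is nevertheless not enough to find a set of comparable value.

\end{document}
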